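# THE LAST-ITERATE BIAS OF MARKOV CHAIN SGD WITH TIME-VARYING NODE AVAILABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Markov chain SGD, a token carries a model through a network whose nodes are only sometimes able to compute. Suppose that the local losses are smooth, convex and nonnegative, and that the availability rates differ by a factor of at most $K$. Constant rates then inflate the limiting loss by a factor $\mathcal O(K)$. We ask whether rates that change over time can be worse than all constant rates in the same range. For the model held by the token, they can be unboundedly worse. For small step sizes, the worst inflation is $\kappa^{(K-1)/(K+1)+o(1)}$, where $\kappa$ is the condition number, even if all nodes have the same average availability. When the losses share a zero, so that there is no bias, the worst-case convergence exponent falls from $1$ to exactly $2/(K+1)$. For least squares, the bias exponent is of second order in $(K-1)/(K+1)$.

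## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{s\sim\pi}[f_s(x)],\tag{1}$$

where $\pi$ is a distribution on a finite set $\mathcal S$ of nodes and $f_s\ge 0$ is the loss of node $s$. Write $f_*=\inf f$. A token follows a Markov chain $\{s_t\}$ with stationary distribution $\pi$. Its holder $s$ can compute at iteration $t$ with probability $p_t^s$, and otherwise only forwards the model. Algorithm 1, formulated by Anonymous (2027), also allows correction weights $w_t^s$.

> **Algorithm 1** (Anonymous, 2027). For $t=0,1,\dots$, move the token to $s_t$, draw $\delta_t^{s_t}\sim\mathrm{Bernoulli}(p_t^{s_t})$, and set
> $$x_{t+1}=x_t-\gamma\,\delta_t^{s_t}w_t^{s_t}\nabla f_{s_t}(x_t).$$

**The bias of a snapshot.** Freeze the rates at time $t$, and suppose that $p\le p_t^sw_t^s\le Kp$. The algorithm then minimizes $\tilde f=\mathbb E_\pi[p_t^sw_t^sf_s]/p$. Since $f\le\tilde f\le Kf$, a minimizer of $\tilde f$ has loss at most $Kf_*$, regardless of dimension or conditioning. Anonymous (2027) bounds the time-averaged squared gradient norm by the bias of the worst snapshot, and proves tightness using constant rates.

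**Can changing rates be worse than their worst snapshot?** The token holds the current iterate, about which a time average says little. At every moment this iterate is descending an objective whose minimizer has loss at most $Kf_*$, and the method has no momentum. One might therefore expect its loss to settle at $\mathcal O(Kf_*)$. We show that this fails for every $K>1$, and we find the exact exponent of the failure:

$$\alpha:=\frac{K-1}{K+1}.$$

**Contributions.**

- Theorem 1 and Corollary 1 bound the last iterate for every ergodic chain and every availability schedule. For small steps, the limiting loss is at most $\kappa^{\alpha+o(1)}f_*$. No bound on gradient dissimilarity is needed.
- Theorem 2 shows that $\alpha$ cannot be lowered, however small the step size. It also shows that the exponent $2/(K+1)$ is optimal when the losses share a zero.
- Theorem 3 places the bias exponent for least squares between $\alpha^2/14$ and $\big(\frac{\sqrt K-1}{\sqrt K+1}\big)^2\le\alpha^2$.

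## 2 RELATED WORKS

### 2.1 Learning with Time-Varying Availability

Wang & Ji (2024) identify the objective that federated averaging minimizes under constant, unequal rates. Anonymous (2027), the closest work to ours, treats the token setting. Xiang et al. (2026) observe experimentally that non-stationary availability degrades federated averaging, and design a compensating method. Outside this setting, Eichner et al. (2019) study block-cyclic data, Cutler et al. (2021) bound the error in tracking a drifting minimizer, and Banman et al. (2022) show that covariate shift can resonate with momentum. We know of no earlier result that determines the last-iterate loss in terms of the ratio $K$.

### 2.2 The Last Iterate of SGD

Shamir & Zhang (2013), Harvey et al. (2019) and Zamani & Glineur (2023) study Lipschitz losses, where the last iterate can lose a logarithmic factor. Attia et al. (2025), Garrigos et al. (2025) and Vaidyan et al. (2026) treat smooth convex components under unbiased sampling.

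We borrow several tools. The upper bound uses a moving comparator, as in Zamani & Glineur (2023), a Moreau envelope potential, as in Davis & Drusvyatskiy (2019), and the usual lag argument for Markovian samples (Sun et al., 2018; Even, 2023). The lower bound specifies a trajectory by its Gram matrix, as in Taylor et al. (2017), and smooths a maximum of simple functions, as in Guzmán & Nemirovski (2015).

## 3 CONVERGENCE ANALYSIS

**Notations.** Let $\Lambda_T:=1+(K+1)\gamma pLT$. If $f$ is $\mu$-strongly convex, let $\kappa:=L/\mu$. A minimizer of $f$ is denoted by $x_*$. The initial point $x_0$ is deterministic.

### 3.1 Assumptions

**Assumption 1.** *The chain has an irreducible, aperiodic transition matrix $M$ with stationary distribution $\pi$, and $s_0\sim\pi$.*

**Definition 1.** *Let $\tau(\varepsilon)$ be the least $t\ge1$ such that $|M^t(s,r)/\pi(r)-1|\le\varepsilon$ for all $s,r$.*

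In terms of the usual mixing time, $\tau(\varepsilon)\le\tau_{\rm mix}\lceil\log_2(1/(\varepsilon\min_s\pi(s)))\rceil$ (Levin & Peres, 2017, Section 4.5).

**Assumption 2.** *Every $f_s$ is convex, nonnegative and $L$-smooth.*

**Assumption 3.** *The variables $\delta_t^s$ are independent of each other and of the chain. The rates and weights are deterministic, with $0<w_t^s\le1$ and $0<p\le p_t^sw_t^s\le Kp$.*

The condition $w_t^s\le 1$ is a normalization, since a common factor can be moved into $\gamma$.

### 3.2 Main Results

**Theorem 1.** *Under Assumptions 1–3, let $0<\varepsilon\le1/(100K)$ and $\gamma L\tau(\varepsilon)\le\varepsilon$. Then for every $T$ and every $y\in\mathbb R^d$,*

$$\mathbb Ef(x_T)\le\Lambda_T^{\alpha+100\varepsilon}\left(4f(y)+\frac{2L\|x_0-y\|^2}{\Lambda_T}\right).$$

*Proof ideas.* We compare $x_t$ with its proximal point $z_t$, using a proximal parameter that shrinks with the remaining time. One step gains $f(x_t)$ and loses at most $Kf(z_t)$. Shrinking the parameter at speed $K+1$ turns this into a gain of $f(x_t)+f(z_t)$, which controls the potential. See Appendix A. □

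**Corollary 1.** *If, in addition, $f$ is $\mu$-strongly convex, then*

$$\limsup_{T\to\infty}\mathbb Ef(x_T)\le24\,(K\kappa)^{\alpha+100\varepsilon}f_*.$$

*If $p_t^sw_t^s$ does not depend on $t$ and $\gamma KL\tau(\varepsilon)\le\varepsilon$, the bound $24K(K\kappa)^{100\varepsilon}f_*$ also holds.*

The next theorem shows that the gap between these two bounds is real.

**Theorem 2.** *Fix $K>1$ and $0<\beta<\alpha$. There are $c,\mu,L_0>0$, depending only on $K$ and $\beta$, such that the following holds for all $L\ge L_0$, $0<p\le1/K$ and $0<\gamma\le1/(4L)$. In both parts, the chain is i.i.d. uniform on $\mathcal O(\log L)$ nodes, $d=\mathcal O(\log L)$, $w_t^s=1$, and Assumptions 1–3 hold.*

*(i) There are $\mu$-strongly convex losses with $f_*>0$ and $\sup_{s,x}\|\nabla f_s(x)-\nabla f(x)\|<\infty$, and periodic rates with the same time average at every node, such that*

$$2L\limsup_{T\to\infty}\mathbb E[f(x_T)-f_*]\ \ge\ \limsup_{T\to\infty}\mathbb E\|\nabla f(x_T)\|^2\ \ge\ c\,\kappa^{\beta}Lf_*.$$

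*(ii) There are losses with a common zero $x_*\ne x_0$, rates, and a horizon $T$ with $\Lambda_T=\Theta(L)$, such that*

$$\mathbb Ef(x_T)\ge c\,L\|x_0-x_*\|^2\Lambda_T^{\beta-1}.$$

*The losses do not depend on $\gamma$ or $p$. Implicit constants depend only on $K$ and $\beta$.*

*Proof ideas.* The rates steer the iterate along a polygonal path. The edges take geometrically less time, while the loss grows geometrically. At each vertex the loss is concentrated on a small group of nodes, which is made less available. The path exists when a certain Toeplitz matrix is positive definite, and this can be arranged whenever $\beta<\alpha$. See Appendix B. □

### 3.3 Implications

**Effect of the step size.** A smaller step removes the term $100\varepsilon$ from the exponent, but it does not remove $\alpha$. If the losses share a zero, choosing $\varepsilon=\Theta(1/\log T)$ and $\gamma=\varepsilon/(L\tau(\varepsilon))$ gives, for fixed $K$,

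$$\mathbb Ef(x_T)=\tilde{\mathcal O}\Big(L\|x_0-x_*\|^2\big(\tau_{\rm mix}/(pT)\big)^{2/(K+1)}\Big).$$

For example, rates in $[0.2,0.8]$ give $K=4$. The bias exponent is then $3/5$ and the convergence exponent is $2/5$.

**Effect of correction weights.** In Theorem 2(i), the inverse long-run rates are equal across nodes, so using them as weights corrects nothing. By Corollary 1, it suffices to equalize $p_t^sw_t^s$ to relative accuracy $\mathcal O(1/\log\kappa)$ at every iteration.

**Effect of averaging.** Summing inequality (4) below with comparator $x_*$ gives

$$\frac1T\sum_{t<T}\mathbb Ef(x_t)\le 2Kf_*+\frac{\|x_0-x_*\|^2}{\gamma pT}.$$

The large losses are thus brief, recurring spikes. By convexity, a token that also carries a running average avoids them. Averaging can therefore gain a power of $\kappa$ here, even as the sampling noise vanishes.

### 3.4 Comparisons with Related Works

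**Comparison with Anonymous (2027).** That paper allows nonconvex losses and controls a time average, so our results are consistent with it. The instance in Theorem 2(i) satisfies all four of its assumptions. On this instance, for small steps, all constant rates in $[p,Kp]$ give a limiting squared gradient norm $\mathcal O(KLf_*)$. Periodic rates in the same range give $\Omega(\kappa^\beta Lf_*)$.

**Comparison with last-iterate bounds.** Table 1 concerns losses with a common zero. Theorem 1 extends the known rate to Markovian sampling and to every $K$. For i.i.d. sampling with $K=1$ and $f_*>0$, the cited works bound the excess loss, which is finer than our multiplicative bound.

Table 1: Last-iterate rates with a tuned constant step size.

| Work | Sampling | Rate |
|---|---|---|
| Attia et al. (2025); Garrigos et al. (2025) | i.i.d., $K=1$ | $\tilde{\mathcal O}(T^{-1})$ |
| Theorem 1 | Markovian, any $K$ | $\tilde{\mathcal O}(T^{-2/(K+1)})$ |
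| Theorem 2(ii) | i.i.d., any $K>1$ | no larger exponent is possible |

## 4 QUADRATIC FUNCTIONS

The losses in Theorem 2 are not quadratic. For least squares, $f_s(x)=\frac12\|G_sx-y_s\|^2$, the effect persists with a smaller exponent.

**Theorem 3.** *Let $\alpha_2:=\big(\frac{\sqrt K-1}{\sqrt K+1}\big)^2$.*

*(i) For least squares, under the hypotheses of the first bound of Corollary 1 with $\varepsilon\le1/(600K^2)$,*

$$\limsup_{T\to\infty}\mathbb Ef(x_T)\le24\,(K\kappa)^{\alpha_2+2400K\varepsilon}f_*.$$

*(ii) For all $K>1$ and $n\ge1$, there is a least squares problem in $\mathbb R^n$, with an i.i.d. chain, $\mu=1$, $L=22^n$ and $f_*=1/2$, that has the following property. For all $0<p\le1/K$ and $0<\gamma\le1/L$, some periodic rates in $[p,Kp]$, with unit weights, give*

$$\limsup_{T\to\infty}\mathbb Ef(x_T)\ge(1+\alpha^2/4)^nf_*\ge\kappa^{\alpha^2/14}f_*.$$

The proof is in Appendix C. For $K\le2$ and small steps, it follows that the worst limiting least squares loss is $\mathcal O(f_*)$ exactly when $K-1=\mathcal O(1/\sqrt{\log\kappa})$.

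## 5 CONCLUSION

For the model carried by the token, changing availability can be polynomially worse than its worst snapshot. The exact exponent for smooth convex losses is $(K-1)/(K+1)$. For least squares we have determined the exponent only up to a constant factor. The lower bounds use worst-case schedules, and they do not cover weights that adapt to the observed availability.

## REFERENCES

Anonymous. Understanding the bias of Markov chain SGD with intermittent node availability. Submission to ICLR, 2027.

A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, and M. White. Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992, 2022.

J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. arXiv:2108.07356, 2021.

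D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

H. Eichner, T. Koren, H. B. McMahan, N. Srebro, and K. Talwar. Semi-cyclic stochastic gradient descent. *ICML*, 2019.

M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.

G. Garrigos, D. Cortild, L. Ketels, and J. Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122, 2025.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

D. Levin and Y. Peres. *Markov Chains and Mixing Times*. AMS, 2017.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

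T. Sun, Y. Sun, and W. Yin. On Markov chain gradient descent. *NeurIPS*, 2018.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

K. K. T. Vaidyan, A. Alacaoglu, and M. P. Friedlander. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334, 2026.

S. Wang and M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. *ICLR*, 2024.

M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763, 2026.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

## APPENDIX

## A PROOF OF THEOREM 1

### A.1 Preliminaries

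Write $h=\gamma p$, $F_t=\mathbb Ef(x_t)$ and $\omega_t=p_t^{s_t}w_t^{s_t}/p\in[1,K]$. A nonnegative $L$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Lg$. Hence $\sqrt g$ is $\sqrt{L/2}$-Lipschitz.

For $b>0$, define

$$V_b(x)=\min_z\Big\{\tfrac12\|x-z\|^2+bf(z)\Big\}.$$

The minimizer $z=\mathrm{prox}_{bf}(x)$ satisfies $x-z=b\nabla f(z)$. Convexity gives $f(x)\ge f(z)+\|x-z\|^2/b$, and the Lipschitz property gives $f(x)\le2f(z)+L\|x-z\|^2$. Therefore

$$f(x)+f(z)\ge 2V_b(x)/b,\qquad f\le2LV_{1/L}.\tag{2}$$

Call a deterministic map $\Psi:\mathbb R^d\to\mathbb R^d$ *admissible* if it is 1-Lipschitz and $f\circ\Psi\le f$. The identity, $\mathrm{prox}_{bf}$, their average, and the constant map $x_*$ are admissible.

### A.2 Supporting Lemmas

The hypotheses of Theorem 1 hold throughout this subsection.

**Lemma 1.** *For every admissible $\Psi$ and every $t$,*
$$|\mathbb Ef_{s_t}(\Psi(x_t))-\mathbb Ef(\Psi(x_t))|\le24\varepsilon F_t.$$

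*Proof.* Let $m_t=\sqrt{F_t}$. We show by induction on $t$ that, for all admissible $\Psi$,

$$\Big|\sqrt{\mathbb Ef_{s_t}(\Psi(x_t))}-\sqrt{\mathbb Ef(\Psi(x_t))}\Big|\le8\varepsilon m_t.\tag{3}$$

This suffices, because the two roots then sum to at most $3m_t$.

Put $u=\max\{0,t-\tau(\varepsilon)\}$ and $R=\gamma L\sum_{v=u}^{t-1}\sqrt{\mathbb Ef_{s_v}(x_v)}$. For $u\le v\le t$, Minkowski's inequality gives

$$\sqrt{\tfrac L2\,\mathbb E\|x_t-x_v\|^2}\le R,\qquad\text{and hence}\qquad m_v\le m_t+R.$$

By the induction hypothesis for the identity map, each root in $R$ is at most $2m_v$. Thus $R\le2\varepsilon(m_t+R)$, and so $R\le3\varepsilon m_t$.

Replacing $x_t$ by $x_u$ changes each root in (3) by at most $R$. Given $x_u$, the law of $s_t$ is within a factor $1\pm\varepsilon$ of $\pi$. This follows from the Markov property if $u>0$, and from stationarity if $u=0$. After the replacement, the roots therefore differ by at most $\varepsilon m_u$. The total is at most $2R+\varepsilon(m_t+R)\le8\varepsilon m_t$. □

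**Lemma 2.** *Let $z_t=\Psi(x_t)$ with $\Psi$ admissible, and let $I_t=\mathbb E[\omega_t\langle\nabla f_{s_t}(x_t),x_t-z_t\rangle]$. Then $I_t\ge(1-48K\varepsilon)F_t-K\mathbb Ef(z_t)$, and*

$$\begin{aligned}\tfrac12\mathbb E\|x_{t+1}-z_t\|^2-\tfrac12\mathbb E\|x_t-z_t\|^2&\le-h(I_t-2K\varepsilon F_t)\\&\le-h(1-50K\varepsilon)F_t+Kh\,\mathbb Ef(z_t).\end{aligned}\tag{4}$$

*Proof.* Convexity and nonnegativity give $I_t\ge\mathbb Ef_{s_t}(x_t)-K\mathbb Ef_{s_t}(z_t)$. Lemma 1 then gives the first claim.

Now expand the square. The linear term is $-hI_t$. Since $w_t^s\le1$, the quadratic term is at most $\gamma LKh\,\mathbb Ef_{s_t}(x_t)$, which is at most $2K\varepsilon hF_t$ by Lemma 1. □

Fix $\nu\in(0,2K]$ and a window $T-N\le t\le T$. Define

$$b_t=1/L+\nu h(T-t),\qquad U_t=\mathbb EV_{b_t}(x_t),\qquad z_t=\mathrm{prox}_{b_tf}(x_t).$$

Note that $\nu hL\le 2K\varepsilon\le1$. Using $z_t$ as a candidate in $V_{b_{t+1}}(x_{t+1})$, Lemma 2 gives

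$$U_{t+1}\le U_t-h\big(I_t-2K\varepsilon F_t+\nu\,\mathbb Ef(z_t)\big).\tag{5}$$

**Lemma 3.** *Suppose that $\theta\in[0,1]$ and $U_{t+1}\le(1-\theta\nu h/b_t)U_t$ for $T-N\le t<T$. Then, with $\Lambda=1+\nu hLN$, every $y$ satisfies*

$$F_T\le\Lambda^{1-\theta}\big(4f(y)+2L\,\mathbb E\|x_{T-N}-y\|^2/\Lambda\big).$$

*Proof.* For $a\ge0$ we have $1-\theta a\le(1+a)^{-\theta}$, so the factor at time $t$ is at most $(b_t/b_{t-1})^\theta$. The product telescopes to at most $(2/\Lambda)^\theta\le2\Lambda^{-\theta}$. Finally, $F_T\le2LU_T$ by (2), and $U_{T-N}\le\frac12\mathbb E\|x_{T-N}-y\|^2+\Lambda f(y)/L$. □

### A.3 Proof of Theorem 1

Take $\nu=K+1$. By (5), Lemma 2 and (2),

$$U_{t+1}\le U_t-h(1-50K\varepsilon)\big(F_t+\mathbb Ef(z_t)\big)\le\Big(1-\frac{2h(1-50K\varepsilon)}{b_t}\Big)U_t.$$

Apply Lemma 3 with $N=T$ and $\theta=2(1-50K\varepsilon)/(K+1)$. Since $1-\theta\le\alpha+100\varepsilon$, the theorem follows. □

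### A.4 Proof of Corollary 1

Let $d_t=\mathbb E\|x_t-x_*\|^2$. Inequality (4) with $z_t=x_*$, together with $F_t\ge\mu d_t/2$, gives

$$d_{t+1}\le(1-h\mu/2)d_t+2Khf_*.$$

Hence $\limsup_t d_t\le4Kf_*/\mu$. Since $\nu hL\le1$, some $N$ has $\Lambda\in[K\kappa,2K\kappa]$. Lemma 3 with this $N$ yields

$$\limsup_T F_T\le 12(2K\kappa)^{1-\theta}f_*\le24(K\kappa)^{1-\theta}f_*.\tag{6}$$

If $p_t^sw_t^s=c_s$, the same iterates arise from the losses $\tilde f_s=c_sf_s/p$ and the weights $pw_t^s/c_s\le1$. This problem has ratio $1$ and smoothness $KL$. Its objective is $\mu$-strongly convex and satisfies $f\le\tilde f\le Kf$. Applying the first bound to it gives the second bound. □

## B PROOF OF THEOREM 2

Choose $k\in(1,K)$ with $\beta<(k-1)/(k+1)$, and put $\lambda=(K/k)^{1/3}>1$. Below, $c$ and $C$ denote positive constants that depend only on $K$ and $\beta$. A large constant $W$ is fixed in Step 6, and no earlier constant depends on it.

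For a number $q>1$ chosen in Step 1, set

$$H_j=q^{\beta j},\qquad\Delta_j=q^{-j}.$$

These will be the loss at vertex $j$ and the time scale of edge $j$. Let $n$ be the largest integer with $Wq^n\le L$.

**Step 1: The path.** For $\rho\in(0,1)$, put

$$a_1=(k-1)(q^\beta-\rho),\qquad a_2=k(q^\beta-1),\qquad r=q^{-(1+\beta)/2}.$$

We seek $e_0,\dots,e_{n-1}\in\mathbb R^n$ with

$$\langle e_i,e_j\rangle=\Delta_jH_i\,(a_1\rho^{j-i}-a_2)\qquad(i\le j).\tag{7}$$

Equivalently, the vectors $e_j/\sqrt{\Delta_jH_j}$ should have the Toeplitz Gram matrix with entries $a_1(\rho r)^{|i-j|}-a_2r^{|i-j|}$. The eigenvalues of this matrix lie between the extremes of its symbol $a_1P_{\rho r}-a_2P_r$, where

$$P_r(\varphi)=\frac{1-r^2}{1-2r\cos\varphi+r^2}.$$

The ratio $P_{\rho r}/P_r$ is monotone in $\cos\varphi$ and is smallest at $\varphi=0$. So the symbol is positive provided that

$$\frac{a_1}{a_2}\cdot\frac{(1+\rho r)(1-r)}{(1-\rho r)(1+r)}>1.$$

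As $q\downarrow1$, the left side tends to $(k-1)(1+\beta)(1+\rho)/(4k\beta)$. This limit exceeds $1$ for $\rho$ near $1$, because $\beta<(k-1)/(k+1)$. Fix such a $\rho$, and then a suitable $q$. The vectors exist, and their normalized Gram matrix has spectrum in $[c,C]$ for every $n$.

Let $v_0=0$ and $v_{j+1}=v_j-e_j$. Since $\beta<1$, we have $\|v_j\|\le C\sum_i\sqrt{\Delta_iH_i}\le C$. By the spectral bound, an affine function $\ell$ can be given arbitrary values at $v_0,\dots,v_n$, and

$$\|\nabla\ell\|^2\le C\sum_{i<n}\frac{(\ell(v_i)-\ell(v_{i+1}))^2}{\Delta_iH_i}.\tag{8}$$

For $0\le j<n$, define $A_j(x)=H_{j+1}+\langle e_j,x-v_{j+1}\rangle/\Delta_j$. Downward induction on $i$, using (7), gives

$$A_j(v_i)=H_i\big(k-(k-1)\rho^{j+1-i}\big)\qquad(i\le j+1).\tag{9}$$

For $i\ge j+1$, equation (7) gives

$$A_j(v_{i+1})-A_j(v_i)=q^{j-i}H_j(a_2-a_1\rho^{i-j}).$$

This is at most $a_2H_i=k(H_{i+1}-H_i)$, and its absolute value is at most $Cq^{j-i}H_j$. Hence, for all $i$,

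$$A_j(v_i)\le kH_i,\qquad|A_j(v_i)|\le C\min\{H_i,H_j\}.\tag{10}$$

**Step 2: The nodes.** Let $m$ be a large prime. Take for $\mathcal S$ the smallest vector space over $\mathbb F_m$ that has $n+1$ distinct linear hyperplanes $B_0,\dots,B_n$. Then $|\mathcal S|=\mathcal O(n)$ for fixed $m$. Under the uniform distribution $\pi$, the $B_i$ are pairwise independent events of probability $1/m$. Put

$$u_i=1/m+(m-1)\mathbf 1_{B_i},\qquad\text{so that}\qquad\mathbb E_\pi u_i=1,\quad 1/m\le u_i\le m.$$

For $0\le j<n$, let $\omega_j:\mathcal S\to\mathbb R$ equal $y$ on $B_j\setminus B_{j+1}$, $y'$ on $B_{j+1}$, and $\lambda k$ elsewhere. Choose $y,y'$ to solve

$$\mathbb E_\pi[\omega_ju_j]=k-(k-1)\rho,\qquad\mathbb E_\pi[\omega_ju_{j+1}]=1.\tag{11}$$

The coefficients of this linear system do not depend on $j$ or $n$. As $m\to\infty$, its left sides tend coefficientwise to $y$ and $y'$. So for large $m$ it has a solution with $1/\lambda\le\omega_j\le\lambda k$. For large $m$, pairwise independence also gives

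$$\mathbb E_\pi[\omega_ju_i]\ge\lambda k(1-2/m)\ge\sqrt\lambda\,k\qquad(i\notin\{j,j+1\}).\tag{12}$$

Fix such an $m$. Add a degenerate edge $j=-1$, with $v_{-1}=v_0$, $A_{-1}\equiv1$ and $\omega_{-1}\equiv1$.

**Step 3: The losses.** For an integer $J\ge1$ and $-1\le j<n$, define affine functions $\ell_{s,j}$ by their values at $v_0,\dots,v_n$:

$$\ell_{s,j}(v_i)=\begin{cases}A_j(v_i)\,u_i(s)/\mathbb E_\pi[\omega_ju_i],&i\le j+J,\\A_j(v_i)/\mathbb E_\pi[\omega_j],&i>j+J.\end{cases}$$

Then $\mathbb E_\pi[\omega_j\ell_{s,j}]=A_j$, since the two sides agree at every vertex. Let $\zeta=1-\max\{\lambda^{-1/2},q^{-\beta}\}$. For a large constant $J$,

$$\ell_{s,j}(v_i)=H_iu_i(s)\ \text{ if }i\in\{j,j+1\},\qquad\ell_{s,j}(v_i)\le(1-\zeta)H_iu_i(s)\ \text{ otherwise}.\tag{13}$$

For $i\le j+J$, this is immediate if $j=-1$ and follows from (9)–(12) if $j\ge0$. For $i>j+J$, the value is at most $CH_j\le Cq^{-\beta J}H_i$. We fix $J$ so that this is at most $(1-\zeta)H_i/m$.

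The function $\ell_{s,j}-A_j/\mathbb E_\pi[\omega_j]$ is $\mathcal O(H_i)$ at $v_i$, and it vanishes there when $i>j+J$. Also $\|\nabla A_j\|^2\le CH_j/\Delta_j$. Summing the geometric series in (8) gives

$$\|\nabla\ell_{s,j}\|^2\le CH_j/\Delta_j.\tag{14}$$

Now define

$$Q_{s,j}(x)=\ell_{s,j}(x)+\mu\langle x-v_j,x-v_{j+1}\rangle,\qquad g_s(x)=\max\Big\{\mu\|x\|^2,\ \max_{-1\le j<n}Q_{s,j}(x)\Big\}.$$

Choose the constant $\mu\in(0,1/(2\lambda k)]$ so that all the quadratic terms have absolute value at most $\zeta/(2m)$ on the convex hull of the vertices.

By (13), $g_s(v_i)=H_iu_i(s)$, and $Q_{s,j}$ attains the maximum at both $v_j$ and $v_{j+1}$. Any two pieces of $g_s$ differ by an affine function, so $Q_{s,j}$ attains the maximum on the whole edge. Thus, for $X\in[v_j,v_{j+1}]$,

$$g_s(X)\ge\frac1{2m},\qquad\xi^s:=\nabla Q_{s,j}(X)\in\partial g_s(X),\qquad\|\xi^s\|^2\le\frac{CH_j}{\Delta_j}.\tag{15}$$

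The local losses are the Moreau envelopes

$$f_s(x)=\min_z\Big\{g_s(z)+\tfrac L2\|x-z\|^2\Big\}.$$

They are $L$-smooth and satisfy $0\le f_s\le g_s$. Their strong convexity modulus is at least $2\mu L/(2\mu+L)\ge\mu$. Taking the envelope of an affine minorant gives, for $\xi\in\partial g_s(X)$,

$$f_s(x)\ge g_s(X)+\langle\xi,x-X\rangle-\|\xi\|^2/(2L).\tag{16}$$

On the edge $j=-1$ we have $\mathbb E_\pi\xi^s=0$. Hence $1-C/L\le f_*\le f(0)\le1$, and $f_*>0$ for large $L$.

Each difference $g_s-g_{s'}$ is Lipschitz, with some constant $G$. The two minimizers defining $f_s(x)$ and $f_{s'}(x)$ are therefore within $G/L$ of each other. So $\|\nabla f_s-\nabla f_{s'}\|\le G$, which verifies bounded dissimilarity.

**Step 4: The rates.** We construct a deterministic sequence that runs from $v_0$ to $v_n$ and satisfies

$$X_{t+1}=X_t-\gamma\,\mathbb E_\pi[p_t^s\xi_t^s],\qquad\xi_t^s\in\partial g_s(X_t).\tag{17}$$

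On edge $j\ge0$, use the subgradients (15) and the rates $p_t^s=\sigma\omega_j(s)/\gamma$, where $\sigma\in[\lambda\gamma p,\lambda^2\gamma p]$. These rates lie in $[p,Kp]$, and $\sigma\le\gamma\le\Delta_n/W$. Write $X_t=v_j-\vartheta_te_j$ and $\bar\mu=2\mu\,\mathbb E_\pi\omega_j\le1$. Then (17) becomes

$$\vartheta_{t+1}=\vartheta_t+\sigma\big(1/\Delta_j+\bar\mu(1/2-\vartheta_t)\big).$$

After $N$ steps from $0$, we have $\vartheta=\vartheta_*(1-(1-\sigma\bar\mu)^N)$, where $\vartheta_*=\frac12+1/(\bar\mu\Delta_j)>1$. While $\vartheta\in[0,1]$, each increment lies in $[\sigma/(2\Delta_j),2\sigma/\Delta_j]$.

Let $N_j$ be the largest $N$ for which $\vartheta\le1$ when $\sigma=\sigma_0:=\lambda\gamma p$. For large $W$, the increment bounds give

$$c\Delta_j\le\gamma pN_j\le2\Delta_j,\qquad\lambda N_j\ge N_j+1.$$

Bernoulli's inequality now gives $(1-\lambda\sigma_0\bar\mu)^{N_j}\le(1-\sigma_0\bar\mu)^{N_j+1}$. So $\sigma=\lambda\sigma_0$ overshoots in $N_j$ steps. By continuity, some $\sigma\in[\sigma_0,\lambda\sigma_0]$ reaches $v_{j+1}$ in exactly $N_j$ steps, and we use that value.

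Call the traversal of all $n$ edges a *sweep*. Its length $T_1=\sum_jN_j$ satisfies $\gamma pT_1=\Theta(1)$.

**Step 5: Tracking.** Let $d_t=\mathbb E\|x_t-X_t\|^2$. For the i.i.d. chain and any deterministic sequence satisfying (17), we claim that

$$d_{t+1}\le\Big(1-\frac{\gamma p\mu}2\Big)d_t+\frac{4K\gamma p}{L}\max_s\|\xi_t^s\|^2.\tag{18}$$

Write $z=x_t-X_t$, $\xi=\xi_t^{s_t}$, $\delta=\delta_t^{s_t}$ and $D=\nabla f_{s_t}(x_t)-\xi$. The optimality condition for the envelope gives $\nabla f_{s_t}(X_t+\xi/L)=\xi$. Adding cocoercivity and strong monotonicity yields

$$2\langle D,z-\xi/L\rangle\ge\|D\|^2/L+\mu\|z-\xi/L\|^2.$$

By Young's inequality and $\mu\le L$,

$$2\langle D,z\rangle\ge\|D\|^2/(2L)+\mu\|z\|^2/2-3\|\xi\|^2/L.$$

The next error is $z-\gamma\delta D-\gamma(\delta\xi-\mathbb E[\delta\xi])$, and its last term has mean zero given $x_t$. Therefore

$$d_{t+1}\le d_t-2\gamma\,\mathbb E[\delta\langle D,z\rangle]+2\gamma^2\,\mathbb E[\delta\|D\|^2]+2\gamma^2\,\mathbb E[\delta\|\xi\|^2].$$

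Since $2\gamma^2\le\gamma/(2L)$ and the rates lie in $[p,Kp]$, inequality (18) follows. The argument is also valid with $\mu=0$.

By (15) and (18), a sweep increases $d_t$ by at most $C\sum_jH_j/L\le CH_n/L$.

**Step 6: Proof of (i).** Start at $x_0=0$. One period consists of three parts:

1. a sweep;
2. $T_1$ steps with the reflected rates $(K+1)p-p_t^s$ of that sweep;
3. $N$ resting steps with every rate equal to $p$.

All nodes then have the same average rate.

A gradient step is nonexpansive, so $\|x_{t+1}\|\le\|x_t\|+\gamma\max_s\|\nabla f_s(0)\|$. The first two parts thus increase $\|x_t\|$ by at most a fixed amount, independent of $N$. During the rest, apply (18) with $X_t=0$ and the subgradients of edge $-1$. It multiplies $\mathbb E\|x_t\|^2$ by at most $(1-\gamma p\mu/2)^N$ and adds at most $C_1/L$, where $C_1$ depends only on $K$ and $\beta$. For large $N$, induction gives $\mathbb E\|x_t\|^2\le2C_1/L$ at the start of every period.

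At the end of every sweep we therefore have $\mathbb E\|x_t-v_n\|^2\le CH_n/L$. By Markov's inequality, with probability at least $1/2$,

$$\|x_t-v_n\|^2\le CH_n\Delta_n/W.$$

On this event, (15) and (16) give $f(x_t)\ge(1-C/\sqrt W)H_n$. On the other hand, $f(v_{n-1})\le H_{n-1}=q^{-\beta}H_n$ and $\|x_t-v_{n-1}\|^2\le CH_n\Delta_n$.

Fix $W$ large enough for Step 4 and so that $C/\sqrt W\le(1-q^{-\beta})/2$. Convexity gives

$$\|\nabla f(x_t)\|^2\ge\frac{(f(x_t)-f(v_{n-1}))^2}{\|x_t-v_{n-1}\|^2}\ge\frac{cH_n}{\Delta_n}=c\,q^{(1+\beta)n}.$$

Since $q^n\ge L/(qW)$, $\kappa=L/\mu$ and $f_*\le1$, this proves the gradient bound. The loss bound follows from $\|\nabla f\|^2\le2L(f-f_*)$.

**Step 7: Proof of (ii).** Add a coordinate $y$, start at $(0,0)$, and take the Moreau envelopes of

$$\hat g_s(x,y)=\max\{0,\ g_s(x)+\eta y\},$$

where $\eta>0$ is a small constant. Since $g_s(0)\le m$, all the envelopes vanish at $x_*=(0,-m/\eta)$.

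Run one sweep, and extend the reference sequence by $Y_0=0$ and $Y_{t+1}=Y_t-\gamma\eta\,\mathbb E_\pi p_t^s$. Then $|Y_t|\le C\eta$. Choose $\eta$ with $C\eta^2\le1/(2m)$. By (15), the second branch of $\hat g_s$ is active along the reference sequence, so $(\xi_t^s,\eta)$ is a subgradient there.

Apply (18) with $\mu=0$, and then (16) as in Step 6. With probability at least $1/2$, the loss at time $T_1$ is at least $(1-C/\sqrt W)H_n-1$. For large $W$ and $L$, its expectation is therefore at least $cL^\beta$. Since $\Lambda_{T_1}=\Theta(L)$ and $\|x_0-x_*\|=m/\eta$, part (ii) follows. □

## C PROOF OF THEOREM 3

**Part (i).** Use the notation of Appendix A with $\nu=(1+\sqrt K)^2/2\in[K/2,2K]$. Put $R=G_sx-y_s$ and $Z=G_sz-y_s$. For every $\omega\in[1,K]$,

$$\omega\langle\nabla f_s(x),x-z\rangle=\omega\langle R,R-Z\rangle\ge\sqrt K\langle R,Z\rangle-\nu f_s(z).$$

Indeed, the difference of the two sides is $\omega\|R\|^2-(\omega+\sqrt K)\langle R,Z\rangle+\frac\nu2\|Z\|^2$. Its discriminant is $(\omega-1)(\omega-K)\le0$.

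We also have

$$\langle R,Z\rangle=4f_s\big(\tfrac{x+z}2\big)-f_s(x)-f_s(z)=2f_s(z)+\langle\nabla f_s(z),x-z\rangle.$$

For $z=\mathrm{prox}_{bf}(x)$, the last expression has $\pi$-average $2V_b(x)/b$. Lemma 1 applies to each term of the middle expression. Thus

$$I_t\ge2\sqrt K\,U_t/b_t-\nu\,\mathbb Ef(z_t)-192K\varepsilon F_t.$$

Lemma 2 also gives $I_t\ge F_t/2-K\mathbb Ef(z_t)$. Combine these two bounds with weights $1-\chi$ and $\chi$, where $\chi=400K\varepsilon$. Using $\mathbb Ef(z_t)\le U_t/b_t$, we obtain

$$I_t-2K\varepsilon F_t+\nu\,\mathbb Ef(z_t)\ge(2\sqrt K-3K\chi)\,U_t/b_t.$$

By (5), Lemma 3 applies with $\theta=(2\sqrt K-3K\chi)/\nu\in[0,1]$. Since $1-\theta\le\alpha_2+6\chi$, inequality (6) proves (i).

**Part (ii).** Let $\pi$ be uniform on $\{\pm1\}^n$, and write $s^{(j)}$ for the coordinates of a node. Put $a=(1+\alpha^2/4)^{1/2}$. Define the normalized Riesz products and the features

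$$R_j(s)=a^{-j}\prod_{i\le j}\big(1+\tfrac\alpha2s^{(i)}\big),\qquad\psi_0=1,\qquad\psi_j=s^{(j)}R_{j-1}.$$

The $\psi_j$ are orthonormal, and $\mathbb E_\pi R_j^2=1$. With $Y_0=1$ and $Y_j=\frac\alpha2a^{j-1}$, we have

$$\sum_{l\le j}Y_l\psi_l=a^jR_j.\tag{19}$$

Let $\lambda_j=11^j$, $x_0=0$, and

$$f_s(x)=\tfrac12\Big(1+\sum_{j=1}^n\sqrt{\lambda_j}\,\psi_j(s)\,x^{(j)}\Big)^2.$$

Then $f(x)=\frac12\big(1+\sum_j\lambda_j(x^{(j)})^2\big)$. Since $\psi_j^2\le2^{j-1}$, we may take $\mu=1$ and $L=22^n$.

Put $\bar p=(K+1)p/2$ and $\bar h=\gamma\bar p$, so that $\bar h\lambda_j\le1$. A period consists of stages $j=1,\dots,n$. Stage $j$ uses the rates $\bar p(1-\alpha s^{(j)})\in\{p,Kp\}$ for $\lceil1/(\bar h\lambda_j)\rceil\le2/(\bar h\lambda_j)$ steps.

Let $y_0=1$ and $y_i=\sqrt{\lambda_i}\,\mathbb Ex_t^{(i)}$. During stage $j$, for $i\ge1$, the exact update is

$$y_i\leftarrow(1-\bar h\lambda_i)y_i+\alpha\bar h\lambda_i\sum_{l=0}^n\mathbb E_\pi[s^{(j)}\psi_i\psi_l]\,y_l.$$

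Each expectation is nonnegative, because its integrand is a polynomial in $s$ with nonnegative coefficients. So all the $y_i$ stay nonnegative.

We claim that, in every period, $y_j\ge Y_j$ from the end of stage $j$ to the end of the period. Assume this for all smaller indices. Since $s^{(j)}\psi_j=R_{j-1}$, equation (19) shows that throughout stage $j$ the sum in the update of $y_j$ is at least $a^{j-1}$. Hence $y_j\ge2(1-e^{-1})Y_j$ at the end of that stage. The later stages retain at least the fraction

$$1-\sum_{l>j}2\lambda_j/\lambda_l\ge4/5$$

of this value. Since $\frac85(1-e^{-1})>1$, the claim follows.

At the end of every period, Jensen's inequality and (19) give

$$\mathbb Ef(x_t)\ge\tfrac12\sum_{l=0}^nY_l^2=(1+\alpha^2/4)^nf_*.$$

Finally, $1+\alpha^2/4\ge(5/4)^{\alpha^2}$ and $(5/4)^{14}>22$, so the right side is at least $\kappa^{\alpha^2/14}f_*$. □
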